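\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\genQ}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Markov-modulated networks of arbitrary size]{Product-form bounds and diffusion limits for Markov-modulated infinite-server networks of arbitrary size}
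\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent We consider networks of exponential infinite-server queues, started from a deterministic population, whose arrival, service, and routing rates are modulated by a stationary, irreducible, finite Markov chain. Known limit theorems concern one fixed network, whereas our bounds hold for all networks at once. Let $\nu$ be the speed of the chain, and let $R$ bound the total peak rate of arrivals and service completions, in conditional mean given the chain. We prove that the joint generating function of the queue lengths is at most that of \emph{independent} compound Poisson variables with the same means. To first order in $1/\nu$, the mean batch size is $R/\nu$ divided by the logarithmic Sobolev constant of the chain, and for reversible chains this constant is optimal. If the service rates are bounded, $\nu=n^\alpha$, and $R=O(n)$, then every job count with mean $O(n)$ is, on the diffusion scale, within Wasserstein distance $O(n^{-\min\{\alpha,1\}/2})$ of a normal variable, uniformly in the number of queues, the routing, and the time. This gives a Functional Central Limit Theorem for arbitrary sequences of such networks. For closed networks with $n$ jobs, the mean follows the averaged fluid model up to times $o(n^{2\alpha})$, and in general no longer. Up to these times the entire population vector does so too if there are $o(n)$ queues. The proofs rely on an entropy inequality for a Markov chain that is inspected at random times.
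\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Networks of infinite-server queues owe much of their popularity to one fact: with Poisson input and an empty initial state, the queue lengths are independent Poisson variables \cite{HL,MW}. This holds for any number of queues, any routing, and any point in time. One can therefore add job classes and service phases at will, and still read off variances, tail bounds, and normal approximations from the means.

Observed job streams are often more variable than Poisson streams. This \emph{overdispersion} is commonly modelled by letting the rates depend on a Markovian background process. All jobs then share a source of randomness, and the product form is lost. Moments can still be computed from systems of differential equations \cite{OP,FMP}, and the distribution can be represented as a mixture over background paths \cite{CPW}, but explicit information has come mainly from scaling limits.

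In the usual scaling, the population is of order $n$ and the background process is sped up by a factor $n^\alpha$. The fluctuations are then Gaussian and of order $n^\beta$, with $\beta=\max\{1/2,1-\alpha/2\}$. A Functional Central Limit Theorem (FCLT) of this type was proved for single queues in \cite{ABMTD,BDM}, and for networks by Jansen, Mandjes, De Turck, and Wittevrongel \cite{JMDW}, whose paper is our starting point. For a broad class of models, Arapostathis, Pang, and Zheng \cite{APZ} later showed that the stationary moments are approximated with error $O(n^{-\min\{\alpha,1\}/2})$. Large deviations of a single queue are studied in, e.g., \cite{BDM2}.

These results keep the network fixed as $n$ grows. The proof of the fluid limit in \cite{JMDW}, for instance, contains a Gronwall factor that is exponential in the number of queues and in the time horizon. The same paper, however, explains why the relevant networks are large: service requirements or routing decisions that depend on past background states are modelled by adding queues, and every remembered state multiplies their number. When the routing is modulated, moreover, the conditional mean population is governed by a long product of random matrices. It is thus conceivable that a large network accumulates or amplifies the background noise, in which case the scaling limits would say little about it.

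Our goal is to show that the effect of the background process is controlled by a few aggregate rates, whatever the structure of the network. We consider exponential service requirements, a deterministic initial population, and a stationary finite background chain running at speed $\nu$. Let $\mu^*$ bound the service rates, and let $R$ bound the total peak rate of arrivals and service completions in conditional mean (see Eq.~\eqref{eq:R}). There are three main results.
\begin{itemize}
\item[$\circ$] The product form survives as an inequality. If $Q_k(t)$ is the content of queue $k$ and $m_k$ is its mean, then for all $z_k\ge0$
\[
\E\prod_k z_k^{Q_k(t)}\le\prod_k\exp\Big(m_k\,\frac{e^{b(z_k-1)}-1}{b}\Big),\qquad b=\frac{R}{\kappa\nu}\Big(1+K\frac{\mu^*}{\nu}\Big).
\]
Here $\kappa$ is the logarithmic Sobolev constant of the background chain, and $K$ depends on that chain only. For reversible chains, $\kappa$ cannot be replaced by a larger number.
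\item[$\circ$] We bound the error of the averaged fluid model explicitly in terms of the number of queues $L$ and the time $t$. For closed networks with $n$ jobs, bounded service rates, and $\nu=n^\alpha$, the fluid limit holds for the whole population vector if $L=o(n)$ and $t=o(n^{2\alpha})$.
\item[$\circ$] The normal approximation holds with an error bound that involves neither $L$ nor $t$. If $\mu^*=O(1)$, $R=O(n)$, and $\nu=n^\alpha$, then its error on the scale $n^\beta$ is $O(n^{-\min\{\alpha,1\}/2})$ for every job count with mean $O(n)$. An FCLT follows in which the network may change arbitrarily with $n$.
\end{itemize}

Rather than analyzing the population process, we regard each job as an observer that inspects the background process at random times. We then bound the information that all observers can collect about a change in the law of that process. This approach has its origin in results for independent variables. The closest are Shearer's entropy inequality \cite{CGFS}, the tail bounds for read-$k$ families \cite{GLSS} and for decision forests \cite{BIL}, and the revealment bounds of Schramm and Steif \cite{SS}. Shearer-type inequalities for Gibbs measures are given in \cite{CP}. If every job inspects the background process only once, then our exponential bound is essentially Wu's inequality for Feynman--Kac semigroups \cite{Wu}. What is new here is that the same constant holds, to first order, for arbitrary functions of arbitrarily many adaptive inspections.

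The rest of the paper has the following structure. Section~\ref{sec:model} introduces the model. Sections~\ref{sec:product}, \ref{sec:fluid}, and \ref{sec:diffusion} present the product-form bound, the fluid limit, and the diffusion limit, together with examples concerning their sharpness. Section~\ref{sec:proofs} contains the proofs and the auxiliary results.

\section{Model and preliminaries}
\label{sec:model}
In this section we define the network and the few quantities through which it enters our bounds.

\subsection{Definition of the network}
Let $\genQ=(q_{ij})$ be an irreducible generator matrix on $\{1,\dots,d\}$, with $d\ge2$ and invariant distribution $\pi$, and put $P_t=e^{t\genQ}$. The background process $J$ is the \emph{stationary} Markov chain with generator $\nu\genQ$, where $\nu>0$.

There are $L$ queues. While $J$ is in state $i$, jobs arrive at queue $k$ according to a Poisson process with rate $\lambda_k(i)$, and each job in queue $k$ moves to queue $l\ne k$ at rate $\mu_{kl}(i)$. Given $J$, the arrival streams and the movements of the jobs are independent. Departed jobs are kept in a queue with zero service rates. The vector of queue lengths is $Q(t)$, and $Q(0)$ is deterministic. The network is \emph{closed} if all arrival rates vanish. This is Model~I of \cite{JMDW}, where it is shown to cover modulated and phase-type service requirements as well.

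Fix a horizon $T$. The \emph{trajectory} of a job consists of its arrival time and its path through the network up to time $T$. For a bounded measurable function $f$ of a trajectory, we write
\[
S_f=\sum_{\text{jobs}}f(\text{trajectory of the job}),\qquad W_f=\E[S_f\mid J].
\]
Examples of $S_f$ are the content of a set of queues at some time, and the number of jobs whose sojourn time exceeds a deadline.

\subsection{The activity of a network}
Define the peak rates $a_k=\max_i\sum_{l\ne k}\mu_{kl}(i)$ and $\lambda^*=\max_i\sum_k\lambda_k(i)$, and let $\mu^*\ge\max_ka_k$. We call $R>0$ an \emph{activity bound} on $[0,T]$ if, almost surely,
\begin{equation}
\label{eq:R}
\lambda^*+\sum_{k=1}^La_k\,\E[Q_k(t)\mid J]\le R\qquad\text{for all }t\in[0,T].
\end{equation}
Our results are expressed in terms of the two dimensionless numbers
\[
\eps=\mu^*/\nu,\qquad r=R/\nu.
\]

\begin{remark}
For a closed network with $n$ jobs we may take $R=n\mu^*$ for every $T$. Next, consider an initially empty network. Suppose that, for every arrival time and every path of $J$, a job of age $s$ is in a queue with $a_k>0$ with probability at most $F(s)$. Then $R=\lambda^*(1+\mu^*\int_0^\infty F(s)\,\dd s)$ works for every $T$. Without such a condition, for instance if some background state blocks all departures, $R$ may grow with $T$. The choice $R=\lambda^*+\mu^*(\|Q(0)\|_1+\lambda^*T)$ is always valid. $\hfill\Diamond$
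\end{remark}

\subsection{Constants of the background process}
For a probability vector $p$ and a function $g$ on $\{1,\dots,d\}$, write $p(g)=\sum_ip_ig_i$ and $\osc g=\max g-\min g$. Let
\[
\mathcal E_p(g)=\frac12\sum_{i\ne j}p_iq_{ij}(g_j-g_i)^2,\qquad \Ent_p(g)=p(g\log g)-p(g)\log p(g),
\]
the latter for $g\ge0$. The spectral gap $\gamma$ and the logarithmic Sobolev constant $\kappa$ are the largest numbers such that
\[
\gamma\Var_\pi(g)\le\mathcal E_\pi(g)\quad\text{and}\quad\kappa\Ent_\pi(g^2)\le\mathcal E_\pi(g)\qquad\text{for all }g.
\]
They satisfy $0<\kappa\le\gamma/2$; see \cite{DS}. We also define
\begin{equation}
\label{eq:K}
\omega(t)=\frac{\min_{i,j}P_t(i,j)/\pi_j}{\max_{i,j}P_t(i,j)/\pi_j},\qquad w(t)=\exp\Big(\gamma\int_t^\infty(1-\omega(s))\,\dd s\Big),\qquad K=\int_0^\infty(w(t)-1)\,\dd t.
\end{equation}
The constant $K$ is finite, because $\omega(t)\to1$ exponentially fast. Unless stated otherwise, $C$ and $c$ denote positive constants that \emph{depend only on $\genQ$} and that may change from line to line.

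\section{Uniform results: a product-form bound}
\label{sec:product}
Our first result involves no scaling. It is valid for every speed $\nu$, and it is also the main tool in the proof of the diffusion limit.

\begin{theorem}
\label{thm:product}
Consider any network with activity bound $R$ on $[0,T]$, and put
\[
b=(1+K\eps)\frac r\kappa,\qquad b_0=(1+K\eps)\frac{2r}{\gamma}\le b,\qquad\psi(x)=\frac{\exp(b(e^x-1))-1}{b}.
\]
Then, for every bounded $f$,
\begin{align}
\log\E\,e^{W_f/b}&\le b^{-1}\,\E S_{e^f-1},&\Var W_f&\le b_0\,\E S_{f^2},\label{eq:W}\\
\log\E\,e^{S_f}&\le\E S_{\psi(f)},&\Var S_f&\le(1+b_0)\,\E S_{f^2}.\label{eq:S}
\end{align}
In particular, for $t\le T$, $z\in[0,\infty)^L$, and $m_k=\E Q_k(t)$,
\begin{equation}
\label{eq:pgf}
\log\E\prod_{k=1}^Lz_k^{Q_k(t)}\le\sum_{k=1}^Lm_k\,\frac{e^{b(z_k-1)}-1}{b}.
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:pgf} belongs to independent queues, of which the $k$-th holds a Poisson$(m_k/b)$ number of batches, each of Poisson$(b)$ size. If $Q(0)=0$, then the queue lengths are independent and Poisson given $J$, so by Jensen's inequality the left-hand side is at least $\sum_km_k(z_k-1)$. The generating function then lies between two product forms with the same means, which coincide in the limit $b\to0$.

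Any Chernoff bound for the batch system thus applies to the network. For example, $\psi(x)\le x+C(1+b)x^2$ if $|x|\le1/(1+b)$. For $|f|\le1$ and $v=\E S_{f^2}$, Eq.~\eqref{eq:S} therefore gives
\begin{equation}
\label{eq:bernstein}
\PP\big(|S_f-\E S_f|>x\big)\le2\exp\Big(-\frac{c}{1+b}\min\Big\{\frac{x^2}{v},\,x\Big\}\Big).
\end{equation}

\begin{proposition}
\label{prop:sharp}
Let $\genQ$ be reversible. If $\kappa$ is replaced by a larger number in the definition of $b$, then \eqref{eq:pgf} fails for some network. The same is true for $\gamma$ in the definition of $b_0$ and the variance bounds.
\end{proposition}

The extremal network merely sorts the arriving jobs by the background state that they see. To first order in $\eps$, therefore, no arrangement of modulated routing and service requires larger constants than modulated arrivals alone.

\section{Uniform results: a fluid limit}
\label{sec:fluid}
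We now compare $Q(t)$ with the averaged fluid model. With $\lambda_k^\pi=\pi(\lambda_k)$ and $\mu_{kl}^\pi=\pi(\mu_{kl})$, this is the solution of
\[
\rho_k'(t)=\lambda_k^\pi+\sum_{l\ne k}\mu_{lk}^\pi\rho_l(t)-\sum_{l\ne k}\mu_{kl}^\pi\rho_k(t),\qquad\rho(0)=Q(0).
\]
The error consists of a fluctuation and a bias. Apart from the total number of jobs, the bound on the first involves only the size of the network, and the bound on the second only the time.

\begin{theorem}
\label{thm:fluid}
Let $0<\eps\le1/2$, and put $\bar n(t)=\|Q(0)\|_1+\lambda^*(t+1/\mu^*)$. For every network and every $t>0$,
\begin{align}
\E\|Q(t)-\E Q(t)\|_1&\le\sqrt{L\,\bar n(t)}+C\,\bar n(t)\sqrt{\eps\log(L/\eps)},\label{eq:fluct}\\
\|\E Q(t)-\rho(t)\|_1&\le C\,\bar n(t)\,\eps\sqrt{1+\mu^*t}.\label{eq:bias}
\end{align}
\end{theorem}

The first term in \eqref{eq:fluct} is already needed for independent jobs that spread uniformly over the queues. The background process contributes only the second term, which grows like $\sqrt{\log L}$. To draw conclusions in the scaling of \cite{JMDW}, we impose the following.

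\begin{assumption}
\label{as:1}
In the $n$-th system,
\begin{itemize}
\item[$\circ$] the background process has generator $n^\alpha\genQ$, for some fixed $\alpha>0$;
\item[$\circ$] the network is arbitrary, with $L_n$ queues, except that $\mu^*>0$ does not depend on $n$.
\end{itemize}
\end{assumption}

\begin{corollary}
\label{cor:fluid}
Under Assumption~\ref{as:1}, let $t_n=o(n^{2\alpha})$ and $\bar n(t_n)=O(n)$, the latter being automatic for closed networks with $n$ jobs. Then $\|\E Q^n(t_n)-\rho^n(t_n)\|_1=o(n)$. If in addition $L_n=o(n)$, then $\E\|Q^n(t_n)-\rho^n(t_n)\|_1=o(n)$.
\end{corollary}

The next example shows that the order of the bound \eqref{eq:bias} is attained, and that the first conclusion of the corollary can fail at $t_n=n^{2\alpha}$.

\begin{example}
\label{ex:tandem}
Let $d=2$, $q_{12}=q_{21}=1$, and $\nu\ge1$. Put $n$ jobs in the first queue of a tandem with $L>t+1$ queues. Queue $k<L$ serves at rate $1$ when $J\equiv k\pmod2$, and at rate $0$ otherwise. In the averaged model every rate is $1/2$. In the modulated model, a job always enters the next queue while that queue is switched off. Its sojourn times after the first are therefore i.i.d., and a first-step analysis gives their Laplace transform as $\nu/(s^2+(2\nu+1)s+\nu)$. Each of them is thus a sum of two independent exponential variables, one of which has rate
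\[
\tfrac12+\nu-\sqrt{\nu^2+1/4}\le\tfrac12-\tfrac1{9\nu}.
\]
Let $k=\lceil t/2\rceil$, and let $\Pi_y$ be a Poisson variable with mean $y$. Then
\[
\frac1n\sum_{l>k}\big(\rho_l(t)-\E Q_l(t)\big)\ge\PP(\Pi_{t/2}\ge k)-\PP(\Pi_{t/2-t/(9\nu)}\ge k-1)\ge c\min\Big\{1,\frac{\sqrt t}{\nu}\Big\}-\frac{C}{\sqrt t},
\]
by Stirling's formula and $\frac{\dd}{\dd y}\PP(\Pi_y\ge k)=\PP(\Pi_y=k-1)$. Once $t/\nu$ exceeds a sufficiently large constant, the bias is hence at least $c\,n\min\{1,\sqrt t/\nu\}$. $\hfill\Diamond$
\end{example}

\section{Uniform results: a diffusion limit}
\label{sec:diffusion}
Theorem~\ref{thm:product} bounds the size of the fluctuations, and we now turn to their shape. Let $\dW(X,Y)=\sup|\E h(X)-\E h(Y)|$ denote the Wasserstein distance, where the supremum runs over all $1$-Lipschitz functions $h$.

\begin{theorem}
\label{thm:normal}
Consider any network with activity bound $R$ on $[0,T]$. Let $|f|\le1$ and $v=\E S_{f^2}$, and let $Z_f$ be normally distributed with the same mean and variance as $S_f$. Then
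\[
\dW(S_f,Z_f)\le C\Big(1+\frac{R+\mu^*v}{\nu}\Big).
\]
\end{theorem}

For a closed network with $n$ jobs the bound is $C(1+n\mu^*/\nu)$, without any condition on size, connectivity, or time. Recall that $\beta=\max\{1/2,1-\alpha/2\}$. Under Assumption~\ref{as:1}, with $R$ and $v$ of order at most $n$, the bound is $O(n^{2\beta-1})$. On the diffusion scale $n^\beta$ this is an error of order $n^{\beta-1}=n^{-\min\{\alpha,1\}/2}$.

\begin{remark}
No smaller order holds uniformly. Let $Q_1$ count arrivals that occur at rate $n\ind{J=1}$. If $\alpha<1$, then $n^{\alpha-1}Q_1(n^{-\alpha})$ converges in distribution, together with its first two moments, to the time that the chain with generator $\genQ$ spends in state $1$ during $[0,1]$. This limit is not normal, so the distance is at least $cn^{1-\alpha}$ for large $n$. If $\alpha\ge1$, then $Q_1(1)$ is integer-valued with diverging variance, so the distance is bounded away from $0$. $\hfill\Diamond$
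\end{remark}

For the process-level result we observe the $n$-th network during a window $[t_n,t_n+1]$, where $t_n\ge0$ is arbitrary.

\begin{assumption}
\label{as:2}
Assumption~\ref{as:1} holds, and there are constants $C_0$ and $p$ such that, in the $n$-th system,
\begin{itemize}
\item[$\circ$] $C_0n$ is an activity bound on $[0,t_n+1]$;
\item[$\circ$] each queue $k$ has a weight $\phi_k^n\in[-1,1]^p$, and $\sum_k|\phi_k^n|^2\,\E Q_k^n(t_n)\le C_0n$.
\end{itemize}
\end{assumption}

For closed networks with $n$ jobs, both bounds hold automatically. The process of interest is
\[
\hat Q^n(s)=n^{-\beta}\sum_k\phi_k^n\big(Q_k^n(t_n+s)-\E Q_k^n(t_n+s)\big),\qquad s\in[0,1].
\]

\begin{theorem}
\label{thm:fclt}
Under Assumption~\ref{as:2}, the sequence $\hat Q^n$ is tight in $D([0,1];\mathbb R^p)$, and each of its limit points is a continuous centered Gaussian process. It converges weakly if and only if its covariance functions converge pointwise. If moreover $\bar n(t_n+1)=O(n)$ and $t_n=o(n^{\max\{\alpha,2\alpha-1\}})$, then centering by $\rho^n$ instead of $\E Q^n$ gives the same limit points.
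\end{theorem}

For a fixed network scaled as in \cite{JMDW} and $t_n=0$, the limit is given by the Ornstein--Uhlenbeck process found there. By Example~\ref{ex:tandem}, the last statement can fail when $t_n$ is a large multiple of $n^{\max\{\alpha,2\alpha-1\}}$. Beyond that time the fluctuations remain Gaussian, but they need not be centered at the fluid model.

\section{Proofs and auxiliary results}
\label{sec:proofs}
We first describe how a job observes the background process, and use this to prove the product-form bound. We then estimate the influence of the jumps of the background process on a single job. That estimate enters the proofs of both the fluid limit and the normal approximation. The diffusion limit comes last.

Except in Section~\ref{sec:fcltproof}, we rescale time so that $\nu=1$. Then $a_k\le\eps$, the activity bound is $r$, and $T$ denotes the rescaled horizon. There is an $\eta>0$, depending only on $\genQ$, such that
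\begin{equation}
\label{eq:mix}
|P_t(i,j)-\pi_j|\le Ce^{-\eta t},\qquad P_t(i,j)\ge c\ \ (t\ge1),\qquad P_{\theta t}(i,j)\ge\theta^CP_t(i,j)\ \ (0<\theta\le1).
\end{equation}
The first two facts are standard. The third holds because $t\,\frac{\dd}{\dd t}\log P_t(i,j)$ is bounded on $(0,\infty)$: it is continuous, has a finite limit at $0$ by analyticity, and vanishes at infinity.

\subsection{Jobs as observers of the background process}
\label{sec:observers}
It suffices to prove \eqref{eq:W} and Theorem~\ref{thm:normal} for closed networks. To see this, give each arriving job an independent uniform label from $\{1,\dots,M\}$, and discard the job if an earlier one has the same label. The result is a closed network with an extra queue, which initially holds $M$ jobs and sends each of them to queue $k$ at rate $\lambda_k(i)/M$. We put $f=0$ for jobs that never leave this queue. The activity bound $r$ remains valid, and $\eps$ is replaced by $\max\{\eps,\lambda^*/M\}$. The number of discarded jobs is dominated by a Poisson variable and has conditional mean at most $(\lambda^*T)^2/M$ given $J$. As $M\to\infty$, we thus recover $W_f$ uniformly and $S_f$ in $L^2$, so the bounds pass to the limit.

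In a closed network we construct the jobs as follows. A job in queue $k$ \emph{inspects} $J$ at rate $a_k$. If it sees state $i$, then it moves to queue $l$ with probability $\mu_{kl}(i)/a_k$, and it stays with the remaining probability. Let $T_1<T_2<\cdots$ be its inspection times, $T_0=0$, and $Y_l=J(T_l)$. Its \emph{record} $H_t$ lists its initial queue and, for all inspections up to time $t$, the time, the state seen, and the queue chosen. The trajectory is a function of $H_T$. When necessary, we distinguish the jobs by an index $m$.

Given $J$, the likelihood of a record $h$ is the indicator of the event
\[
B_h=\{J\text{ has the recorded values at the recorded times}\},
\]
multiplied by a factor that does not involve $J$. Conditioning on $H_t=h$ therefore amounts to conditioning $J$ on $B_h$, whatever the law of $J$. Given the record, the time until the next inspection is independent of $J$. In particular, the conditional law $p_t$ of $J(t)$ given $H_t$ is $\pi$ before the first inspection, and $P_{t-T_l}(Y_l,\cdot)$ for $T_l\le t<T_{l+1}$ with $l\ge1$.

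\subsection{Proof of the product-form bound}
\label{sec:productproof}
The following lemma is the core of the paper. We write $\KL$ for relative entropy.

\begin{lemma}
\label{lem:entropy}
Consider a closed network. Let $\dd\tilde\PP=Z\,\dd\PP$, where $Z$ is a function of $J$ on $[0,T]$ with $\E Z=1$ and $\sup Z\le e^\delta\inf Z$ for some $\delta<\infty$. Let $\PP_m$ and $\tilde\PP_m$ be the laws of $H_T^m$, and put $\theta=\max\{\kappa,e^{-\delta}\gamma/2\}$. Then
\[
\sum_m\KL(\tilde\PP_m\,\|\,\PP_m)\le(1+K\eps)\frac r\theta\,\KL(\tilde\PP\,\|\,\PP).
\]
\end{lemma}

\begin{proof}
The conditional law of the jobs given $J$ is the same under both measures. We use the martingale representation and Girsanov theorems for point processes \cite{Bremaud}. They show that, under $\tilde\PP$, the process $J$ jumps from $i$ to $j$ with intensity $q_{ij}\xi_t^{ij}$, where $\xi^{ij}$ is positive, bounded, and predictable in the filtration of $J$. Moreover, with $\ell(x)=x\log x-x+1\ge0$,
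\begin{equation}
\label{eq:girsanov}
\KL(\tilde\PP\,\|\,\PP)=D_0+\tilde\E\int_0^T\Lambda_s\,\dd s,\qquad\Lambda_s=\sum_{i\ne j}\ind{J(s)=i}\,q_{ij}\,\ell(\xi_s^{ij}),
\end{equation}
where $D_0$ is the relative entropy of the law of $J(0)$ under $\tilde\PP$ with respect to $\pi$.

\emph{Step 1.} We follow one job between two inspections. Fix a record $h$ whose last inspection is at time $u$, with $u=0$ if there is none. For $t>u$, let $p_t$ and $\tilde p_t$ be the laws of $J(t)$ given $B_h$ under $\PP$ and $\tilde\PP$. Put $D_h(t)=\KL(\tilde p_t\|p_t)$, $z=\tilde p_t/p_t$, and $\bar\Lambda_t=\tilde\E[\Lambda_t\mid B_h]$. The event $B_h$ is determined by time $u$. Hence the probability flux from $i$ to $j$ under $\tilde\PP(\cdot\mid B_h)$ is $F_{ij}=q_{ij}\tilde\E[\ind{J(t)=i}\xi_t^{ij}\mid B_h]$, and for almost every $t>u$
\[
D_h'(t)=\sum_{i\ne j}\Big(F_{ij}\log\frac{z_j}{z_i}-p_t(i)q_{ij}(z_j-z_i)\Big).
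\]
Apply Young's inequality $\xi y\le\ell(\xi)+e^y-1$ with $y=\frac12\log(z_j/z_i)$. This gives
\begin{equation}
\label{eq:diffineq}
D_h'(t)\le2\bar\Lambda_t+\sum_{i\ne j}p_t(i)q_{ij}\big(2\sqrt{z_iz_j}-z_i-z_j\big)=2\bar\Lambda_t-2\mathcal E_{p_t}(\sqrt z).
\end{equation}

\emph{Step 2.} We bound the last term from below. Since $z_i=\E[Z\mid B_h,J(t)=i]/\E[Z\mid B_h]$, we have $\max z\le e^\delta\min z$. The elementary bounds
\[
\mathcal E_\pi(\sqrt z)\ge\frac{\mathcal E_\pi(z)}{4\max z},\qquad\Ent_\pi(z)\le\frac{\Var_\pi(z)}{2\min z},
\]
together with the definitions of $\gamma$ and $\kappa$, show that $\mathcal E_\pi(\sqrt z)\ge\theta\Ent_\pi(z)$. Next we use the comparison argument of Holley and Stroock \cite{HS}. Clearly $\mathcal E_p\ge\min(p/\pi)\,\mathcal E_\pi$, and the formula $\Ent_p(z)=\inf_{x>0}p(x\ell(z/x))$ gives $\Ent_p\le\max(p/\pi)\Ent_\pi$. Consequently,
\[
\mathcal E_{p_t}(\sqrt z)\ge\theta\,\omega(t-u)\Ent_{p_t}(z)=\theta\,\omega(t-u)D_h(t).
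\]
If $h$ contains an inspection, then $D_h(u+)=0$. As $2\theta\le\gamma$, integrating \eqref{eq:diffineq} and using \eqref{eq:K} yields
\begin{equation}
\label{eq:Dh}
D_h(t)\le2\int_u^te^{-2\theta(t-s)}\,w(s-u)\,\bar\Lambda_s\,\dd s.
\end{equation}
If $h$ contains no inspection, then $p_t=\pi$. In that case \eqref{eq:Dh} holds with $w$ replaced by $1$ and with the extra term $e^{-2\theta t}D_0$.

\emph{Step 3.} The likelihood ratio of a record $h$ is $\tilde\PP(B_h)/\PP(B_h)$. It factorizes over the inspections, so
\[
\KL(\tilde\PP_m\,\|\,\PP_m)=\tilde\E\sum_{l\ge1:\,T_l\le T}D_{H_{T_l-}}(T_l).
\]
Let $s^+$ be the first inspection of job $m$ after time $s$. Let $w_s^m=w(s-u)$ if its last inspection before $s$ is at time $u$, and $w^m_s=1$ if there is none. In \eqref{eq:Dh}, $\bar\Lambda_s$ is the conditional mean of $\Lambda_s$ given $H_{T_l-}$ and $T_l$. Therefore,
\[
\KL(\tilde\PP_m\,\|\,\PP_m)\le D_0\,\tilde\E e^{-2\theta T_1}+\tilde\E\int_0^T\Lambda_s\,w_s^m\,2e^{-2\theta(s^+-s)}\,\dd s.
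\]
Given $J$ and $H_s^m$, the time $s^+-s$ is exponential with the current inspection rate $a_s^m$, so $e^{-2\theta(s^+-s)}$ has conditional mean at most $a_s^m/(2\theta)$. Summing over the jobs, we obtain
\[
\sum_m\KL(\tilde\PP_m\,\|\,\PP_m)\le\frac{r}{2\theta}D_0+\frac1\theta\,\tilde\E\int_0^T\Lambda_s\sum_m\E[a_s^mw_s^m\mid J]\,\dd s.
\]
Finally, $a_s^mw_s^m\le a_s^m+\eps\sum_{l\ge1:\,T_l^m\le s}(w(s-T_l^m)-1)$. By \eqref{eq:R}, the inspections of all jobs together have conditional mean density at most $r$ given $J$. Hence $\sum_m\E[a_s^mw_s^m\mid J]\le r+\eps rK$, and the lemma follows from \eqref{eq:girsanov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
We use the usual duality between entropy and exponential moments. In a closed network, let $f_m$ be a bounded function of $H_T^m$, and put $W=\sum_m\E[f_m\mid J]$. Apply Lemma~\ref{lem:entropy} with $Z$ proportional to $e^{W/b}$. Since $\theta\ge\kappa$,
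\begin{equation}
\label{eq:dual}
\log\E e^{W/b}=\frac{\tilde\E W}{b}-\KL(\tilde\PP\,\|\,\PP)\le\frac1b\sum_m\big(\tilde\E f_m-\KL(\tilde\PP_m\,\|\,\PP_m)\big)\le\frac1b\sum_m\log\E e^{f_m}.
\end{equation}
Now fix $\delta>0$, and replace $f_m$ by $sf_m$ and $b$ by $e^\delta b_0$. For small $s$ we have $\sup Z\le e^\delta\inf Z$, so \eqref{eq:dual} remains valid. Comparing the terms of order $s^2$ and letting $\delta\to0$ gives
\begin{equation}
\label{eq:var}
\Var\Big(\sum_m\E[f_m\mid J]\Big)\le b_0\sum_m\Var f_m.
\end{equation}
As $\log x\le x-1$, Eqs.~\eqref{eq:dual} and \eqref{eq:var} imply \eqref{eq:W} for closed networks, and hence for all networks.

Given $J$, the initial jobs are independent and the trajectories of the arriving jobs form a Poisson process. Thus $\E[e^{S_f}\mid J]\le\exp(W_{e^f-1})$ and $\Var(S_f\mid J)\le W_{f^2}$. Applying \eqref{eq:W} to $b(e^f-1)$ and to $f$, respectively, proves \eqref{eq:S}. For \eqref{eq:pgf}, take $f=\log z_k$ if the job is in queue $k$ at time $t$, and $f=0$ if it has not yet arrived. Zero values of $z_k$ follow by continuity.
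\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $d$ initially empty queues with zero service rates and $\lambda_k(i)=r\ind{i=k}$, so that $\eps=0$. Suppose that \eqref{eq:pgf} always holds with $b=r/\kappa'$. Let $g>0$ with $\pi(g)=1$, and put $z_k=1+b^{-1}\log g_k$, which is positive for large $r$. The right-hand side of \eqref{eq:pgf} vanishes, so
\[
\E\exp\Big(\kappa'\int_0^t\log g_{J(s)}\,\dd s\Big)\le1\qquad\text{for all }t.
\]
The Perron eigenvalue of $\genQ+\kappa'\,\mathrm{diag}(\log g)$ is thus nonpositive. This matrix is self-adjoint in $L^2(\pi)$, and testing it against $\sqrt g$ gives $\kappa'\Ent_\pi(g)\le\mathcal E_\pi(\sqrt g)$. Hence $\kappa'\le\kappa$.

For the variance, take $g\ne0$ with $\genQ g=-\gamma g$, and let $f=g_k$ for a job in queue $k$. Then $\E S_{f^2}=rT\pi(g^2)$ and $\Var S_f-\E S_{f^2}=\Var W_f\sim2r^2T\pi(g^2)/\gamma$ as $T\to\infty$.
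\end{proof}

\subsection{The influence of the background process on one job}
\label{sec:influence}
Let $f$ be a bounded function of the record $H_T$ of one job. For a record $h$ with current inspection rate $a$, let $g_s(h,j)$ be the expected value of $f$ given that $H_{s-}=h$ and that an inspection at time $s$ shows state $j$. By the Markov property, the expected value of $f$ given $H_t=h$ and the path of $J$ up to time $t$ is $u_t(h,J(t))$, where
\begin{equation}
\label{eq:u}
u_t(h,\cdot)=e^{-a(T-t)}f(h)+\int_t^Tae^{-a(s-t)}\,P_{s-t}\,g_s(h,\cdot)\,\dd s.
\end{equation}
Put $U_t(i)=\E[u_t(H_t,i)\mid J]$. This process is adapted to $J$ and Lipschitz in $t$, and $U_t(J(t))$ is the Doob martingale of $\E[f\mid J]$ in the filtration of $J$. Let $M^{ij}$ be the compensated counting process of the jumps of $J$ from $i$ to $j$. A continuous martingale of finite variation is constant, so
\begin{equation}
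\label{eq:rep}
\E[f\mid J]=U_0(J(0))+\sum_{i\ne j}\int_0^T\big(U_t(j)-U_t(i)\big)\,\dd M_t^{ij}.
\end{equation}

We need to measure the integrand in two ways. Let $\varphi(x)=x^2$, or let $\varphi(x)=x\log x$ and $f\ge0$. Define $\Phi(x,y)=\varphi(y)-\varphi(x)-\varphi'(x)(y-x)$, with $\Phi(0,0)=0$, and
\[
\Gamma g(i)=\sum_{j\ne i}q_{ij}\Phi(g_i,g_j),\qquad\Ent_p^\varphi(g)=p(\varphi(g))-\varphi(p(g)),\qquad\mathcal I(f)=\E\int_0^Tp_t\big(\Gamma u_t(H_t,\cdot)\big)\,\dd t.
\]

\begin{lemma}
\label{lem:influence}
Suppose that, for some $\theta_s(h)\ge0$ and all $h$ and $t<T$,
\begin{equation}
\label{eq:hyp}
\Gamma u_t(h,\cdot)\le\int_t^Tae^{-a(s-t)}\,\theta_s(h)\,e^{\eta(s-t)}\,\Gamma P_{s-t}\,g_s(h,\cdot)\,\dd s.
\end{equation}
Then
\[
\mathcal I(f)\le C\,\E\sum_{l\ge1:\,T_l\le T}\theta_{T_l}(H_{T_l-})\,\Ent^\varphi_{p_{T_l-}}\big(g_{T_l}(H_{T_l-},\cdot)\big).
\]
For $\varphi(x)=x^2$ we always have $\mathcal I(f)\le C\eps\Var f$.
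\end{lemma}

\begin{proof}
We claim that, whenever $p_t=p_uP_{t-u}$ on $[u,s]$,
\begin{equation}
\label{eq:dissipation}
\int_u^se^{\eta(s-t)}\,p_t(\Gamma P_{s-t}g)\,\dd t\le C\Ent_{p_s}^\varphi(g).
\end{equation}
Indeed, $p_t(\Gamma P_{s-t}g)$ is the derivative of $p_t(\varphi(P_{s-t}g))$. By Jensen's inequality its integral is at most $\Ent_{p_s}^\varphi(g)$, which takes care of the range $s-t\le1$. For the remaining range, let $x=(\osc g)^2$ in the quadratic case and $x=(\osc g)^2/\max g$ in the other case. If $s-t>1$, then \eqref{eq:mix} gives $\Gamma P_{s-t}g\le Ce^{-2\eta(s-t)}x$. It also gives $p_s\ge c$, so that $\Ent_{p_s}^\varphi(g)\ge cx$. This proves \eqref{eq:dissipation}.

In \eqref{eq:hyp}, $ae^{-a(s-t)}$ is the density of the first inspection after time $t$. Hence $\mathcal I(f)$ is at most the expected sum over $l$ of $\theta_{T_l}(H_{T_l-})$ times the left-hand side of \eqref{eq:dissipation} with $[u,s]=[T_{l-1},T_l]$. This proves the first assertion.

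For $\varphi(x)=x^2$, the Cauchy--Schwarz inequality applied to \eqref{eq:u} gives \eqref{eq:hyp} with $\theta=\eps/\eta$. Reveal the entries of the record one at a time, in the order time, state, queue. The $l$-th term $\Ent^\varphi$ is the conditional variance of the increment of the Doob martingale of $f$ when $Y_l$ is revealed. The expected sum of these terms is therefore at most $\Var f$.
\end{proof}

\subsection{Proof of the fluid limit}
\label{sec:fluidproof}
Let $T$ be the rescaled value of $t$, so that $\eps T$ equals $\mu^*t$ in the original units. Consider a single observer that inspects $J$ at the constant rate $\eps$. Let $N$ be its number of inspections in $[0,T]$, and let $Y=(Y_1,\dots,Y_N)$ be the word that it sees. Let $A(i)$ be the stochastic matrix with off-diagonal entries $\mu_{kl}(i)/\eps$. We define a row vector $\Theta(y)$ for each word $y$ by
\[
\Theta(\emptyset)=Q(0),\qquad\Theta(y,i)=\Theta(y)A(i)+\lambda(i)/\eps.
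\]
Then $\E[\Theta(Y)\mid J]=\E[Q(T)\mid J]$, because both sides solve the same linear differential equation in $T$. If the letters of $Y$ are replaced by independent samples from $\pi$, then the mean of $\Theta$ becomes $\rho(T)$, for the same reason. Moreover,
\[
\|\Theta(Y)\|_1\le\zeta(N):=\|Q(0)\|_1+\lambda^*N/\eps,\qquad\big(\E\zeta(N)^2\big)^{1/2}\le\bar n(t).
\]
The network now enters only through a function of $Y$, and Theorem~\ref{thm:fluid} follows from two lemmas about this word.

\begin{lemma}
\label{lem:word}
Given $N=m$, the total variation distance between the law of $Y$ and $\pi^{\otimes m}$ is at most $Cm^{3/2}\ind{m\ge2}/T$.
\end{lemma}

\begin{proof}
The case $m\le1$ is clear. Put $\chi_s(i,j)=P_s(i,j)/\pi_j-1$. The density of $Y$ with respect to $\pi^{\otimes m}$ is
\[
\sum_{B\subset\{2,\dots,m\}}F_B(y),\qquad F_B(y)=\E\Big[\prod_{l\in B}\chi_{T_l-T_{l-1}}(y_{l-1},y_l)\,\Big|\,N=m\Big].
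\]
Any $j$ spacings of $m$ uniform points in $[0,T]$ have joint density at most $(m/T)^j$. By \eqref{eq:mix}, this gives $|F_B|\le x^{|B|}$ with $x=Cm/T$.

Since $\sum_i\pi_i\chi_s(i,j)=0$, the product $F_BF_{B'}$ has mean zero under $\pi^{\otimes m}$ unless every maximal run of consecutive integers in $B\cup B'$ starts with an element of $B\cap B'$. Each further element of a run lies in $B$ only, in $B'$ only, or in both. For $x\le1/4$, the second moment of the density is therefore at most
\[
\Big(1+x^2\sum_{j\ge0}(2x+x^2)^j\Big)^m\le e^{3mx^2}.
\]
If $x\sqrt m\le1/4$, then the distance is at most $\frac12(e^{3mx^2}-1)^{1/2}\le x\sqrt m$. Otherwise it is trivially at most $4x\sqrt m$.
\end{proof}

\begin{lemma}
\label{lem:info}
Let $X$ take values in $\{0,\dots,L\}$ and be a function of $Y$ and of independent randomness. If $\eps\le1/2$, then the conditional mutual information satisfies $I(X;J\mid N)\le C\eps\log(L/\eps)$.
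\end{lemma}

\begin{proof}
We apply Section~\ref{sec:influence} with $\varphi(x)=x\log x$ to the functions $f^{x,m}=\PP(X=x,N=m\mid Y)$, omitting those that vanish identically.

\emph{Step 1.} As $N$ is independent of $J$, we have $I(X;J\mid N)=I((X,N);J)$. Apply It\^o's formula to $\varphi(U_t(J(t)))$, using \eqref{eq:rep}. This is allowed on compact subintervals of $[0,T)$, on which $U_t$ is bounded away from $0$, and we then let $t\uparrow T$. Since $\Phi$ is jointly convex, $\Gamma U_t\le\E[\Gamma u_t(H_t,\cdot)\mid J]$. We obtain
\begin{equation}
\label{eq:infosplit}
I(X;J\mid N)\le\sum_{x,m}\Ent_\pi\big(u_0^{x,m}(\emptyset,\cdot)\big)+\sum_{x,m}\mathcal I(f^{x,m}).
\end{equation}

\emph{Step 2.} Fix $x$, $m$, and a record $h$ with $m-k$ inspections. If $k\le0$, then $u_t(h,\cdot)$ is constant and we may take $\theta=0$ in \eqref{eq:hyp}. We show that for $k\ge1$ we may take $\theta_s(h)=C\min\{1,k/(T-s)\}$.

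Put $\tau=T-t$. If $\tau<4k$, then the claim follows from \eqref{eq:u}, because $\Phi$ is convex and homogeneous, hence subadditive. So let $\tau\ge4k$. We can write $g_s(h,j)=e^{-\eps(T-s)}G_j(T-s)$, where $G_j(\sigma)$ is a nonnegative linear combination, with coefficients not depending on $\sigma$, of the integrals
\[
\int_{s_2+\dots+s_k\le\sigma}\ \prod_{l=2}^kP_{s_l}(y_{l-1},y_l)\,\dd s_2\cdots\dd s_k,\qquad y_1=j.
\]
Thus $G_j$ is nondecreasing, and $G_j(\theta\tau)\ge\theta^{Ck}G_j(\tau)$ for $0<\theta\le1$ by \eqref{eq:mix}. Restricting the integral in \eqref{eq:u} to $1\le s-t\le\tau/(2k)$ gives $u_t(h,i)\ge c\,\eps e^{-\eps\tau}(\tau/k)\sum_jG_j(\tau)$. By the monotonicity of $G_j$, it follows that
\begin{equation}
\label{eq:ahead}
\int_t^T\eps e^{-(\eps+\eta)(s-t)}\max_jg_s(h,j)\,\dd s\le C\,\frac k\tau\,\min_iu_t(h,i).
\end{equation}
We have $(y-z)^2\le2\max\{y,z\}\,\Phi(y,z)$. So, by \eqref{eq:u} and the Cauchy--Schwarz inequality, $(u_t(h,j)-u_t(h,i))^2$ is at most twice the left-hand side of \eqref{eq:ahead} times
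\[
\int_t^T\eps e^{-\eps(s-t)}e^{\eta(s-t)}\,\Phi\big(P_{s-t}g_s(h,\cdot)(i),\,P_{s-t}g_s(h,\cdot)(j)\big)\,\dd s.
\]
The claim follows from $\Phi(y,z)\le(y-z)^2/y$ and $k/\tau\le\min\{1,k/(T-s)\}$.

\emph{Step 3.} We bound the first sum in \eqref{eq:infosplit}. Its terms with a given $m$ add up to $\PP(N=m)\,I(X;J(0)\mid N=m)$, which is at most $\PP(N=m)\log d$. If $m\le T/4$, then \eqref{eq:mix}, \eqref{eq:u}, and \eqref{eq:ahead} give $\osc u_0\le C(m/T)\min u_0$, so these terms add up to at most $C(m/T)^2\,\PP(N=m)$. The first sum is therefore at most $C\,\E N/T=C\eps$.

\emph{Step 4.} Given $H_{T_l-}$ and $T_l$, the variables $N$ and $Y_l$ are independent. Lemma~\ref{lem:influence} and Step~2 therefore bound the second sum in \eqref{eq:infosplit} by
\[
C\,\E\sum_{l=1}^N\theta_l\,\iota_l,\qquad\theta_l=\min\Big\{1,\frac{N-l+1}{T-T_l}\Big\},
\]
where $\iota_l\in[0,\log d]$ is the mutual information of $X$ and $Y_l$ under the conditional law given $(H_{T_l-},T_l,N)$. By the chain rule, $\E\sum_{l\le N}\iota_l\le\log(L+1)$. The terms with $\theta_l\le2\eps$ thus contribute at most $C\eps\log(L+1)$.

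For the other terms we count the inspections backwards from $T$. With $V_k$ a sum of $k$ independent standard exponential variables, their contribution is at most
\[
C\sum_{k\ge1}\E\big[\min\{1,\eps k/V_k\}\ind{V_k<k/2}\big].
\]
The term $k=1$ is at most $\eps(1+\log(1/\eps))$. For $k\ge2$, the $k$-th term is at most $2\eps\,\PP(V_{k-1}<k/2)$, and these probabilities are summable. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
By Lemma~\ref{lem:word} and the Cauchy--Schwarz inequality,
\[
\|\E Q(T)-\rho(T)\|_1\le\frac{C\bar n(t)}{T}\big(\E N^3\ind{N\ge2}\big)^{1/2}\le C\bar n(t)\,\eps\sqrt{1+\eps T},
\]
which is \eqref{eq:bias}. For \eqref{eq:fluct}, first note that $\Var(Q_k(T)\mid J)\le\E[Q_k(T)\mid J]$, so
\[
\E\|Q(T)-\E[Q(T)\mid J]\|_1\le\sum_k\sqrt{\E Q_k(T)}\le\sqrt{L\,\bar n(t)}.
\]
Next, given $Y$, let $X=k$ with probability $\Theta_k(Y)/\zeta(N)$ (where $0/0=0$), and let $X=0$ otherwise. The inequalities of Pinsker and Cauchy--Schwarz give
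\[
\E\|\E[Q(T)\mid J]-\E Q(T)\|_1\le\bar n(t)\sqrt{2I(X;J\mid N)},
\]
and Lemma~\ref{lem:info} completes the proof.
\end{proof}

\subsection{Proof of the normal approximation}
The plan is to show that, after summation over the jobs, the integrand in \eqref{eq:rep} is almost deterministic. We first treat deterministic integrands, by Stein's method on the Poisson space (cf.\ \cite{PSTU}). Sums over $(i,j)$ run over the pairs with $i\ne j$ and $q_{ij}>0$. In this subsection, $Z$ is a standard normal variable that is independent of everything else.

\begin{lemma}
\label{lem:stein}
Let $W_0=\sum_{(i,j)}\int_0^Tx_t^{ij}\,\dd M_t^{ij}$, where the $x^{ij}$ are deterministic and bounded by $\delta$ in absolute value, and let $\sigma^2=\Var W_0$. Then $\dW(W_0,\sigma Z)\le C\delta$.
\end{lemma}

\begin{proof}
We have $\sigma^2=\sum_{(i,j)}\pi_iq_{ij}\int_0^T(x_t^{ij})^2\,\dd t\ge c\int_0^T|x_t|^2\,\dd t$, and we may assume that $\sigma>0$. Construct $J$ from independent Poisson clocks $\mathcal N^{ij}$ with rates $q_{ij}$: when $\mathcal N^{ij}$ rings and $J$ is in state $i$, it jumps to $j$. On the event $\{J(t)=i\}$, an extra ring of $\mathcal N^{ij}$ at time $t$ produces a new path $J'$ and changes $W_0$ by
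\[
\Delta_t^{ij}=x_t^{ij}+\sum_{(k,l)}\int_{(t,T]}x_s^{kl}\big(\ind{J'(s-)=k}-\ind{J(s-)=k}\big)\big(\dd\mathcal N_s^{kl}-q_{kl}\,\dd s\big).
\]
Off this event we put $\Delta_t^{ij}=0$. The paths $J$ and $J'$ move independently until they meet, and they agree afterwards. So they differ at time $s$ with conditional probability at most $Ce^{-c(s-t)}$, and
\begin{equation}
\label{eq:Delta}
\E(\Delta_t^{ij})^2\le|x_t|^2+C\int_t^T|x_s|^2e^{-c(s-t)}\,\dd s.
\end{equation}
Put $G_t=\sum_{(i,j)}q_{ij}x_t^{ij}\Delta_t^{ij}$ and $G=\int_0^TG_t\,\dd t$. Then $\|G_t\|_2\le C\delta|x_t|$. The conditional mean of $G_t$ given the past at time $t$ is $\sum_{(i,j)}q_{ij}(x_t^{ij})^2\ind{J(t)=i}$, so $\E G=\sigma^2$.

For $s<t$, cut off the integrals in $G_s$ at time $(s+t)/2$. This changes $G_s$ by at most $C\delta|x_s|e^{-c(t-s)}$ in $L^2$. By \eqref{eq:mix}, the conditional mean of $G_t$ given the past at time $(s+t)/2$ is within $C\delta|x_t|e^{-c(t-s)}$ of $\E G_t$. Hence $|\Cov(G_s,G_t)|\le C\delta^2|x_s||x_t|e^{-c(t-s)}$, and $\Var G\le C\delta^2\sigma^2$.

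For a $1$-Lipschitz function $h$, the Stein equation $\sigma^2F'(y)-yF(y)=h(y)-\E h(\sigma Z)$ has a solution with $|F'|\le1/\sigma$ and $|F''|\le2/\sigma^2$; see \cite[Lem.~2.4]{CGS}. Mecke's formula \cite[Th.~4.1]{LP} gives
\[
\E[W_0F(W_0)]=\sum_{(i,j)}\int_0^Tq_{ij}x_t^{ij}\,\E\big[F(W_0+\Delta_t^{ij})-F(W_0)\big]\,\dd t.
\]
By Taylor's formula and \eqref{eq:Delta}, we conclude that
\[
\dW(W_0,\sigma Z)\le\frac{\sqrt{\Var G}}{\sigma}+\frac{\delta}{\sigma^2}\sum_{(i,j)}q_{ij}\int_0^T\E(\Delta_t^{ij})^2\,\dd t\le C\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
We must prove the bound $C(1+r+\eps v)$. If $\eps\ge1$, then this follows from $\dW(S_f,Z_f)\le2\sqrt{\Var S_f}$, because $\Var S_f\le v+Cr\eps v$ by \eqref{eq:S}. We may thus assume that $\eps<1$, so that $b_0\le Cr$, and that the network is closed. Let $f_m$ be the value of $f$ for job $m$. Put $W=W_f$ and $\bar v=\sum_m\Var f_m\le v$, and assume that $\bar v>0$, since otherwise $S_f$ is constant.

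\emph{Step 1.} We condition on $J$. For independent centered variables $\xi_m$ with total variance $V>0$, one has $\dW(\sum_m\xi_m,\sqrt VZ)\le C\sum_m\E|\xi_m|^3/V$; see \cite[Ch.~3]{CGS}. With $V=\Var(S_f\mid J)$, this gives $\dW(S_f,W+\sqrt VZ)\le C$. Put $\bar f_m=f_m-\E f_m$, and write
\[
V=V'-V'',\qquad V'=\sum_m\E[\bar f_m^2\mid J],\qquad V''=\sum_m\E[\bar f_m\mid J]^2.
\]
We have $\E V'=\bar v$, and \eqref{eq:var} gives $\Var V'\le4b_0\bar v$. A single job has activity bound $\eps$, so \eqref{eq:var} applied to each job separately gives $\E V''\le C\eps\bar v$. Since $|\sqrt V-\sqrt{\bar v}|\le|V-\bar v|/\sqrt{\bar v}$, we find
\begin{equation}
\label{eq:step1}
\dW(S_f,W+\sqrt{\bar v}Z)+\big|\sqrt{\E V}-\sqrt{\bar v}\big|\le C(1+\sqrt r+\eps\sqrt v)\le C(1+r+\eps v).
\end{equation}

\emph{Step 2.} We sum \eqref{eq:rep} over the jobs. Put $\partial_t^{m,ij}=u_t^m(H_t^m,j)-u_t^m(H_t^m,i)$, and let $I_t^m$ be the indicator that job $m$ has an inspection in $(t-1,t]$. The integrand belonging to $M^{ij}$ is $A_t^{ij}+B_t^{ij}$, where
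\[
A_t^{ij}=\sum_m\E[(1-I_t^m)\,\partial_t^{m,ij}\mid J],\qquad B_t^{ij}=\sum_m\E[I_t^m\,\partial_t^{m,ij}\mid J].
\]
By \eqref{eq:mix} and \eqref{eq:u}, $\osc u_t(h,\cdot)\le Ca$. The activity bound then shows that $|A_t^{ij}|\le Cr$, and that the initial term $\sum_mU_0^m(J(0))$ is within $Cr$ of its mean $\E W$. Let $W_0$ be the integral of Lemma~\ref{lem:stein} with $x_t^{ij}=\E A_t^{ij}$. Then $\dW(W_0,\sigma Z)\le Cr$.

\emph{Step 3.} The key observation is that $A_t^{ij}$ is itself a sum of the form \eqref{eq:var}. Moreover, $p_t\ge c$ on the event $\{I_t^m=0\}$, by \eqref{eq:mix}. Therefore,
\[
\Var A_t^{ij}\le b_0\sum_m\E\big[(1-I_t^m)(\partial_t^{m,ij})^2\big]\le Cr\sum_m\E\big[\ind{J(t)=i}(\partial_t^{m,ij})^2\big].
\]
The activity bound gives $\sum_m\E[I_t^m\mid J]\le r$. By the Cauchy--Schwarz inequality,
\[
\E\big[\ind{J(t)=i}(B_t^{ij})^2\big]\le r\sum_m\E\big[\ind{J(t)=i}(\partial_t^{m,ij})^2\big].
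\]
The It\^o isometry and Lemma~\ref{lem:influence} with $\varphi(x)=x^2$ now yield
\begin{equation}
\label{eq:step3}
\E(W-\E W-W_0)^2\le Cr^2+Cr\sum_m\mathcal I(f_m)\le C(r^2+r\eps v)\le C(r+\eps v)^2.
\end{equation}

\emph{Step 4.} By \eqref{eq:step1}, \eqref{eq:step3}, and Step~2, $S_f$ is within distance $C(1+r+\eps v)$ of a normal variable with mean $\E S_f$ and variance $\sigma^2+\bar v$. Since $\Var S_f=\Var W+\E V$,
\[
\big|\sqrt{\Var S_f}-\sqrt{\sigma^2+\bar v}\big|\le\|W-\E W-W_0\|_2+\big|\sqrt{\E V}-\sqrt{\bar v}\big|\le C(1+r+\eps v).
\]
We may therefore replace this normal variable by $Z_f$.
\end{proof}

\subsection{Proof of the diffusion limit}
\label{sec:fcltproof}
We prove Theorem~\ref{thm:fclt} in the original time units. Constants may now also depend on $C_0$, $p$, $\alpha$, and $\mu^*$. Note that $1+b\le Cn^{2\beta-1}$. Also, the expected number of jobs that arrive or move during a subinterval of the window of length $\Delta$ is at most $C_0n\Delta$.

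\emph{Step 1.} A fixed linear combination of coordinates of $\hat Q^n$ at finitely many times has the form $n^{-\beta}(S_f-\E S_f)$. Here $f$ is bounded uniformly in $n$, and $\E S_{f^2}=O(n)$ by Assumption~\ref{as:2} and the preceding observation. Its variance is bounded by \eqref{eq:S}. By Theorem~\ref{thm:normal}, it is within distance $O(n^{\beta-1})$ of the centered normal variable with the same variance. So, along any subsequence, the finite-dimensional distributions converge if and only if the covariances do, and their limits are centered Gaussian.

\emph{Step 2.} For tightness we may take $p=1$. If $|s-s'|=\Delta$, then \eqref{eq:bernstein} gives
\[
\PP\big(|\hat Q^n(s)-\hat Q^n(s')|>x\big)\le2\exp\big(-c\min\{x^2/\Delta,\;xn^{1-\beta}\}\big).
\]
Choose $j_n$ with $n\le2^{j_n}<2n$. Consider the event that, for some $j\in[j_0,j_n]$, the increment over some dyadic interval of length $2^{-j}$ exceeds $j^{-2}$ in absolute value. Its probability is at most
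\[
\sum_{j\ge j_0}2^{j+1}\exp\big(-c\,2^{(1-\beta)j}j^{-4}\big),
\]
which tends to $0$ as $j_0\to\infty$, uniformly in $n$.

Within a dyadic interval of length $2^{-j_n}$, the oscillation of $\hat Q^n$ is at most $2n^{-\beta}(N+\E N)$, where $N$ is the number of jobs that arrive or move during that interval. As $\E N\le C_0$, Eq.~\eqref{eq:bernstein} and a union bound show that the largest of these oscillations tends to $0$ in probability. Dyadic chaining now gives, for every $x>0$,
\[
\lim_{\Delta\downarrow0}\ \limsup_{n\to\infty}\ \PP\Big(\sup_{|s-s'|\le\Delta}|\hat Q^n(s)-\hat Q^n(s')|>x\Big)=0.
\]
Together with Step~1, this proves tightness, the continuity of all limit points, and the criterion for convergence.

\emph{Step 3.} By \eqref{eq:bias}, replacing $\E Q^n$ by $\rho^n$ changes $\hat Q^n$ by $O(n^{1-\alpha-\beta}\sqrt{1+t_n})$, uniformly on $[0,1]$. Since $2(\alpha+\beta-1)=\max\{\alpha,2\alpha-1\}$, this tends to $0$ under the stated condition on $t_n$. This completes the proof. \qed

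\end{document}
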